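# The Optimal First-Order Complexity of Problems with Inconsistent Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations are needed to find an $\varepsilon$-stationary point of a quadratic penalty function $f+\|c\|^2/(2\omega)$ on $\mathbb R^n$. The functions are non-convex with bounded Lipschitz derivatives, and $c(x)=0$ may have no solution. The initial violation is at most $\delta$, and $\|c\|$ has slope at least $\sigma\ge0$ wherever $\delta<\|c\|\le1$. Put $r=\delta+\min\{\omega/\sigma,\sqrt\omega\}$. For deterministic first-order methods, unrestricted dimension, unit initial gaps and small $\varepsilon$, the optimal number of Jacobian evaluations has order $r\omega^{-1}\varepsilon^{-2}$. The optimal number of Jacobian-vector products is larger by the factor $\min\{\sigma^{-1},r^{-1/2}\}$, up to one logarithm that is absent when $\sigma=0$. We also settle the deterministic complexity of equality constrained programs with a feasible initial guess and no constraint qualification: an $\varepsilon$-KKT point costs $\Theta(\varepsilon^{-7/2})$ products or $\Theta(\varepsilon^{-3})$ Jacobians.

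## I. Introduction

### A. Problem Statement

We study the quadratic penalty program

$$\min_{x\in\mathbb R^n}\ \Phi_\omega(x):=f(x)+\frac1{2\omega}\|c(x)\|^2, \tag{QPP}$$

where $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$ and $\omega\in(0,1]$ are given. This is the problem of Neuenhofen and Kerrigan [1] without inequality constraints. Norms are Euclidean or spectral, and $J(x)\in\mathbb R^{m\times n}$ is the Jacobian of $c$.

*1) Inconsistency.* Fix $\delta,\sigma\in[0,1]$ and an initial guess $x_0$. We assume:

- **(A1)** $\nabla f$ and $J$ are bounded by $1$ and are $1$-Lipschitz.
- **(A2)** $f(x_0)-\inf f\le1$ and $\|c(x_0)\|\le\delta$.
- **(A3)** $\|J(x)^{\mathsf T}c(x)\|\ge\sigma\|c(x)\|$ whenever $\delta<\|c(x)\|\le1$.

The unit constants are a normalization. We write $\Delta:=\Phi_\omega(x_0)-\inf\Phi_\omega$.

The number $\delta$ is the level of inconsistency. No regularity is required below this level, so $c$ need not have a zero and $J$ may have any rank. For $\sigma=0$, assumption (A3) is void.

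Perturbations of redundant equations are a typical example. Suppose that $\bar c$ has a Jacobian with $\|\bar J\|\le1$, and that $\|\bar J^{\mathsf T}\bar c\|\ge\bar\sigma\|\bar c\|$ wherever $\|\bar c\|\le2$, with $0<\bar\sigma\le1$. If $\|c-\bar c\|$ and $\|J-\bar J\|$ are at most $\delta'\le\bar\sigma/8$, the triangle inequality gives (A3) with $\sigma=\bar\sigma/2$ and $\delta=8\delta'/\bar\sigma$.

*2) Relation to Constrained Programs.* We also consider

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0. \tag{CP}$$

*3) Optimality Conditions.* A point is *$\varepsilon$-stationary* for (QPP) if $\|\nabla\Phi_\omega(x)\|\le\varepsilon$. It is an *$(\eta,\varepsilon)$-KKT point* of (CP) if

$$\|c(x)\|\le\eta,\qquad\|\nabla f(x)+J(x)^{\mathsf T}\lambda\|\le\varepsilon\quad\text{for some }\lambda\in\mathbb R^m .$$

An $\varepsilon$-KKT point has $\eta=\varepsilon$.

*4) Cost.* A *Jacobian call* at $x$ returns $f(x),\nabla f(x),c(x),J(x)$. A *product call* at $(x,v,\lambda)$ returns $f(x),\nabla f(x),c(x),J(x)v,J(x)^{\mathsf T}\lambda$. A *method* is any deterministic rule that selects calls and an output from the earlier answers. It knows $x_0$, the dimensions, the parameters and the tolerances.

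### B. Motivation

Integral penalty transcriptions of optimal control problems lead to (QPP) with small $\omega$ and slightly inconsistent $c$. The modified augmented Lagrangian method (MALM) of [1] was designed to avoid the resulting bad scaling.

In the experiments of [1, Table II], its success depends on both the penalty and the inconsistency. For $\omega=10^{-8}$ and a perturbation of $10^{-6}$, MALM takes 52 iterations and direct minimization takes 429. With a perturbation of $10^{-4}$, neither converges. For $\omega=10^{-6}$ and a perturbation of $10^{-1}$, direct minimization is the faster method.

This raises a question about the problem itself. How much of the cost of a small $\omega$ can any method remove, and how much does the inconsistency force? We answer it for methods that use first derivatives.

### C. Literature Review

*1) Penalty and Augmented Lagrangian Methods.* The analysis in [1] concerns convergence and the local rate of the outer iteration. For non-convex constraints, Lin, Ma and Xu [2] obtain an $\varepsilon$-KKT point in $\tilde O(\varepsilon^{-4})$ gradient steps from a feasible initial guess. They obtain $\tilde O(\varepsilon^{-3})$ under a regularity condition. Upper bounds for unscaled KKT conditions with full derivatives appear in [3].

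With a uniformly full-rank Jacobian and exact linear algebra, $O(\varepsilon^{-2})$ iterations suffice [4]. Recent work treats penalty methods under a Polyak–Łojasiewicz condition [5] and augmented Lagrangian methods with a fixed penalty [6], [7]. We are not aware of earlier matching bounds in terms of $\omega$, $\delta$ and $\sigma$, or for (CP) without a constraint qualification.

*2) Composite Minimization.* Our outer iteration is a prox-linear method. Drusvyatskiy and Paquette [8] analyze such methods with accelerated inner solvers; see also [9]. Once the penalty has been truncated, the factor $r^{-1/2}$ follows from their approach.

The factor $1/\sigma$ uses polynomials for clustered spectra, a classical tool [10]. The spectral gap behind it is a quantitative relative of the fact that a Polyak–Łojasiewicz inequality implies the Morse–Bott property [11].

*3) Lower Bounds.* We use a variant of the chain function of Carmon, Duchi, Hinder and Sidford, together with their resisting oracle [12]. Slowing a non-convex chain with linear pieces appears in [12]–[14]. Rotating both the primal and the dual space appears in [15]. Our instances add one nonlinear constraint, whose large multiplier amplifies a non-convex chain.

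### D. Challenges

Assumption (A3) gives no lower bound on the singular values of $J$, so a bound on the condition number cannot yield the factor $1/\sigma$. We show that (A3) instead splits the singular values into two groups.

For the lower bound, a constraint of size $\delta$ contributes only about $\delta^2/\omega$ to $\Phi_\omega$. This can be much less than the initial gap. The hard instance must therefore reuse the same constraint many times, with smoothness constants that do not depend on the number of uses.

### E. Contributions

With the convention $1/0=\infty$, define

$$r:=\delta+\min\{\omega/\sigma,\sqrt\omega\},\qquad \mathcal L:=\log(2+1/r).$$

Note that $\omega\le r\le2$. Throughout, $O,\Omega,\Theta$ hide absolute constants only.

Under (A1)–(A3), Algorithm 1 finds an $\varepsilon$-stationary point with

$$O\Big(\Big(\frac{\Delta\,r}{\omega\,\varepsilon^2}+\mathcal L\Big)\min\Big\{\frac{\mathcal L}{\sigma},\frac1{\sqrt r}\Big\}\Big)$$

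product calls (Theorem 1). For $\Delta\le1$, small $\varepsilon$ and large dimension, every method needs

$$\Omega\Big(\frac{r}{\omega\,\varepsilon^2}\min\Big\{\frac1\sigma,\frac1{\sqrt r}\Big\}\Big)$$

product calls in the worst case (Theorem 2). Table I lists four regimes. For fixed $\sigma>0$, the coefficient of $\varepsilon^{-2}$ in the optimal number of Jacobian calls stays bounded as $\omega\to0$ exactly when $\delta=O(\omega)$.

**Table I.** Order of the optimal coefficient of $\varepsilon^{-2}$, for $\Delta\le1$ and small $\varepsilon$. Starred entries hold up to the factor $\mathcal L$.

| Regularity | Inconsistency | Jacobian calls | Product calls |
|---|---|---|---|
| $\sigma=\Theta(1)$ | $\delta\le\omega$ | $1$ | $1$ (∗) |
| $\sigma=\Theta(1)$ | $\delta\ge\omega$ | $\delta/\omega$ | $\delta/\omega$ (∗) |
| $\sigma=0$ | $\delta\le\sqrt\omega$ | $\omega^{-1/2}$ | $\omega^{-3/4}$ |
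| $\sigma=0$ | $\delta\ge\sqrt\omega$ | $\delta/\omega$ | $\sqrt\delta/\omega$ |

For (CP) with a feasible initial guess and no constraint qualification, Theorem 3 gives the optimal order $\eta^{-3/2}\varepsilon^{-2}$ for product calls. For equality constraints on $\mathbb R^n$, this lowers the exponent $4$ of [2] to $7/2$ and shows that no deterministic method can lower it further.

### F. Structure of the Paper

The algorithm is derived in Section II and analyzed in Section III. Section IV proves the lower bounds.

## II. Derivation of the Algorithm

### A. Auxiliary Problem

We restrict the multiplier $c/\omega$ to a ball. Set

$$R:=16r,\qquad\Lambda:=R/\omega\ge16,\qquad M:=1+\Lambda,$$

and for $\rho>0$ define the Huber function

$$h_\rho(z):=\max_{\|\lambda\|\le\Lambda}\Big(\lambda^{\mathsf T}z-\frac\rho2\|\lambda\|^2\Big).$$

It equals $\|z\|^2/(2\rho)$ for $\|z\|\le\rho\Lambda$, and $\Lambda\|z\|-\rho\Lambda^2/2$ otherwise. It is convex and $\Lambda$-Lipschitz. Its gradient $z/\max\{\rho,\|z\|/\Lambda\}$ is $1/\rho$-Lipschitz.

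The auxiliary objective is $\tilde\Phi:=f+h_\omega\circ c$. Its value and gradient agree with those of $\Phi_\omega$ wherever $\|c\|\le R$. By (A1),

$$\Big|\tilde\Phi(x+d)-f(x)-\nabla f(x)^{\mathsf T}d-h_\omega\big(c(x)+J(x)d\big)\Big|\le\frac M2\|d\|^2. \tag{1}$$

### B. Augmented Model

For a center $y$, let $\Psi_y(x):=\tilde\Phi(x)+M\|x-y\|^2$. By (1), this function is $M$-strongly convex.

At a point $x$, abbreviate $c=c(x)$ and $J=J(x)$. With $b:=\nabla f(x)+2M(x-y)$ and $\mu:=3M$, define

$$\mathsf m(d):=f(x)+M\|x-y\|^2+b^{\mathsf T}d+h_\omega(c+Jd)+\frac\mu2\|d\|^2 .$$

Then (1) becomes

$$\mathsf m(d)-M\|d\|^2\le\Psi_y(x+d)\le\mathsf m(d). \tag{2}$$

### C. Restriction to a Krylov Space

Let $K:=\lceil C_0\min\{\mathcal L/\sigma,r^{-1/2}\}\rceil$, where $C_0$ is a sufficiently large absolute constant. Define $\mathrm{Step}(x,y):=x+d$, where $d$ minimizes $\mathsf m$ over

$$\mathcal K:=\operatorname{span}\{(J^{\mathsf T}J)^ib,\ (J^{\mathsf T}J)^iJ^{\mathsf T}c:\ 0\le i<K\}.$$

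**Algorithm 1.**

1. Set $x\leftarrow x_0$.
2. Repeat $y\leftarrow x$ and $x\leftarrow\mathrm{Step}(y,y)$, until $\Psi_y(y)-\Psi_y(x)\le\varepsilon^2/(2048M)$.
3. While $\|\nabla\Psi_y(x)\|>\varepsilon/2$, set $x\leftarrow\mathrm{Step}(x,y)$.
4. Return $x$.

### D. Discussion

A step, including its termination test, takes $O(1)$ Jacobian calls or $O(K)$ product calls. Once $J$ has been applied to the vectors spanning $\mathcal K$, the minimization needs no further calls.

Like MALM, the method works with a milder penalty than the one in (QPP). Here the step itself selects the penalty parameter $\max\{\omega,\|c+Jd\|/\Lambda\}$.

## III. Convergence Analysis

We assume (A1)–(A3) and exact arithmetic. Let $\mathcal S:=\{x:\tilde\Phi(x)\le\tilde\Phi(x_0)\}$.

### A. Equivalence of the Auxiliary Problem

**Lemma 1 (Equivalence).** *Let $x\in\mathcal S$.*

1. *If $\sigma\le\sqrt\omega$ or $r>1/10$, then $\|c(x)\|^2\le\delta^2+2\omega\le R^2$. Otherwise $\|c(x)\|\le1$ and $\Lambda\sigma\ge16$.*
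2. *If $\|\nabla\tilde\Phi(x)\|\le1$, then $\|c(x)\|\le R$.*
3. *$\tilde\Phi(x_0)-\tilde\Phi(x)\le\Delta$.*

*Proof:* By (A2), $h_\omega(c(x))\le1+\delta^2/(2\omega)$.

In the first case of part 1 we have $\delta^2+2\omega\le21r^2<R^2$. Thus $c(x)$ lies in the quadratic region of $h_\omega$, and the bound follows. In the second case $r\ge\omega/\sigma$, so $\Lambda\sigma\ge16$. Moreover, $h_\omega(z)\ge\Lambda(\|z\|-R/2)$ gives

$$\|c(x)\|\le R/2+1/\Lambda+\delta^2/(2R)<1 .$$

For part 2, only the second case needs attention. If $\|c(x)\|>R$, then (A3) gives $\|\nabla\tilde\Phi(x)\|\ge\Lambda\sigma-1>1$.

For part 3, let $x'$ minimize the coercive function $\tilde\Phi+\|\cdot-x\|$. Then $\tilde\Phi(x')\le\tilde\Phi(x)$ and $\|\nabla\tilde\Phi(x')\|\le1$. By part 2, $\tilde\Phi(x')=\Phi_\omega(x')\ge\inf\Phi_\omega$. Finally, $\tilde\Phi(x_0)=\Phi_\omega(x_0)$. ∎

### B. A Gap in the Spectrum

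We use a standard consequence of (A3). If $\sigma>0$ and $\delta\le a\le\|c(x)\|\le1$, there is a point $z$ with

$$\|c(z)\|\le a,\qquad\|z-x\|\le(\|c(x)\|-a)/\sigma. \tag{3}$$

To see this, take $0<\sigma'<\sigma$ and minimize $\max\{\|c(z)\|,a\}+\sigma'\|z-x\|$. The minimum is at most $\|c(x)\|\le1$. A minimizer cannot have $\|c(z)\|>a$, because $\|c\|$ would have slope at least $\sigma>\sigma'$ there. Letting $\sigma'\uparrow\sigma$ proves (3).

**Lemma 2 (Spectral Gap).** *Let $\hat\delta:=\max\{\|c(x)\|,\delta\}$. Then $J(x)$ has no singular value $\tau$ with $10\hat\delta^{1/2}<\tau\le\sigma/4$.*

*Proof:* Suppose it has one, with unit singular vectors satisfying $Jv=\tau u$ and $J^{\mathsf T}u=\tau v$. At $x':=x+\tau v/4$,

$$\|c(x')\|\le\hat\delta+\tau^2/4+\tau^2/32<0.3\,\tau^2 .$$

By (3), or trivially if $\|c(x')\|\le\delta$, there is $z$ with $\|c(z)\|\le\delta$ and $\|z-x'\|\le0.075\,\tau$. Expanding about $x$ gives

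$$u^{\mathsf T}c(z)\ge-\hat\delta+\tau\,v^{\mathsf T}(z-x)-\tfrac12\|z-x\|^2\ge(-0.01+0.175-0.053)\,\tau^2>\delta .$$

This is a contradiction. ∎

### C. Accuracy of the Inner Iteration

**Lemma 3 (Krylov Decrease).** *Let $x\in\mathcal S$ and $\|b\|\le2$. Put $D:=\mathsf m(0)-\min\mathsf m$. Then $\min_{\mathcal K}\mathsf m\le\mathsf m(0)-D/2$.*

*Proof:* First suppose $r>1/10$ or $\sigma\le\sqrt r$. Then $K\ge C_0r^{-1/2}/4$. The model is $\mu$-strongly convex with a $(\mu+1/\omega)$-Lipschitz gradient, so its condition number is at most $1+1/r$.

Nesterov's method [16, Sec. 2.2], started at $0$, has error at most $2D\exp(-k/\sqrt{1+1/r})$ after $k$ iterations. Since $\nabla\mathsf m(d)$ is a linear combination of $b$, $d$, $J^{\mathsf T}c$ and $J^{\mathsf T}Jd$, its $K$th iterate lies in $\mathcal K$. This proves the claim for large $C_0$.

Now suppose $r\le1/10$ and $\sigma>\sqrt r$. If $K\ge C_0r^{-1/2}$, the same argument applies, so assume $K\ge C_0\mathcal L/\sigma$. Since $r\ge\omega$, Lemma 1 gives $\|c\|\le1$ and $\Lambda\sigma\ge16$.

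*Step 1: a large violation permits a large decrease.* Suppose $\|c\|>R$. Put $u:=\min\{\|c\|,\sigma^2\}$ and $s:=u/(32\sigma)\le\sigma/32$. By (3) and (A1), some $d$ with $\|d\|\le s$ satisfies

$$\|c+Jd\|\le\|c\|-\sigma s+s^2/2\le\|c\|-\tfrac{63}{64}\sigma s .$$

The right-hand side exceeds $R/2$, and the radial slope of $h_\omega$ beyond $R/2$ is at least $\Lambda/2$. Using $\mu\le6\Lambda$, we obtain

$$D\ge\tfrac{63}{128}\Lambda\sigma s-2s-3\Lambda s^2\ge\tfrac14\Lambda\sigma s=\Lambda u/128. \tag{4}$$

*Step 2: relaxing the penalty.* Set $\rho:=\omega+D/(4\Lambda^2)$. Then

$$\min\{\hat\delta,\sigma^2\}\le512\rho\Lambda .$$

This follows from (4) if $\|c\|>R$, and from $\rho\Lambda\ge R$ otherwise. By Lemma 2, every eigenvalue $\tau^2$ of $J^{\mathsf T}J$ therefore satisfies

$$\mu+\tau^2/\rho\le\bar\kappa\mu\quad\text{or}\quad\sigma/4\le\tau\le1,\qquad\bar\kappa:=2\cdot10^4. \tag{5}$$

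Let $\mathsf m_\rho$ be the model with $h_\rho$ in place of $h_\omega$, and let $d^*$ be its minimizer. The definition of $h_\rho$ gives $\mathsf m_\rho\le\mathsf m\le\mathsf m_\rho+D/8$. Hence $\mu\|d^*\|^2/2\le9D/8$. With $A_\rho:=\mu I+J^{\mathsf T}J/\rho$, we also have

$$\mathsf m(d)\le\min\mathsf m+D/8+\tfrac12(d-d^*)^{\mathsf T}A_\rho(d-d^*).$$

It suffices to find $d\in\mathcal K$ such that

$$(d-d^*)^{\mathsf T}A_\rho(d-d^*)\le\mu\|d^*\|^2/3. \tag{6}$$

*Step 3: a polynomial for the two groups.* Optimality of $d^*$ reads

$$A_{\rho^*}d^*=-(b+J^{\mathsf T}c/\rho^*),\qquad\rho^*:=\max\{\rho,\|c+Jd^*\|/\Lambda\}.$$

Thus $d:=d^*-p(A_{\rho^*})d^*$ lies in $\mathcal K$ for every polynomial $p$ of degree at most $K$ with $p(0)=1$.

By (5), the eigenvalues of $A_{\rho^*}$ lie in $[\mu,\bar\kappa\mu]\cup[a_-,a_+]$, where

$$a_-:=\mu+\sigma^2/(16\rho^*),\qquad a_+:=\mu+1/\rho^* .$$

Here $a_+/a_-\le16/\sigma^2$. Let $q$ be the Chebyshev polynomial of degree $k$ for $[a_-,a_+]$, normalized by $q(0)=1$. Then $|q|\le1$ on $[0,a_+]$ and $|q|\le2e^{-\sigma k/2}$ on $[a_-,a_+]$.

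Fix an absolute integer $j$ with $\bar\kappa(1-1/\bar\kappa)^{2j}\le1/3$, and take

$$p(a):=\big(1-a/(\bar\kappa\mu)\big)^jq(a).$$

Consider the quantity $(1+\tau^2/(\rho\mu))\,p(\mu+\tau^2/\rho^*)^2$. On the first group in (5) it is at most $1/3$. On the second it is at most $4(1+1/r)^{2j+1}e^{-\sigma k}$, because $\omega\mu\ge r$. This is at most $1/3$ for some $k=O(\mathcal L/\sigma)$. Hence (6) holds, with $j+k\le K$ when $C_0$ is large. ∎

### D. Global Complexity

**Theorem 1 (Upper Bound).** *Assume (A1)–(A3) and $0<\varepsilon\le1$. Algorithm 1 returns a point $x\in\mathcal S$ with $\|\nabla\Phi_\omega(x)\|\le\varepsilon$ and $\|c(x)\|\le16r$ after*

$$O\big(\Delta\,r\,\omega^{-1}\varepsilon^{-2}+\mathcal L\big)$$

*steps. Each step costs $O(1)$ Jacobian calls or $O(\min\{\mathcal L/\sigma,r^{-1/2}\})$ product calls.*

*Proof:* By (2), a step does not increase $\Psi_y$. Hence all iterates lie in $\mathcal S$.

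Let $x^*$ minimize $\Psi_y$, and put $\Gamma(x):=\Psi_y(x)-\Psi_y(x^*)\ge M\|x-x^*\|^2/2$. Convexity and (2) give

$$\mathsf m\big(\tfrac14(x^*-x)\big)\le\Psi_y(x)-\tfrac14\Gamma(x)+\tfrac1{16}M\|x^*-x\|^2\le\mathsf m(0)-\tfrac18\Gamma(x).$$

By Lemma 3, a step with $\|b\|\le2$ decreases $\Psi_y$ by at least $\Gamma(x)/16$.

In line 2 we have $\|b\|\le1$. Each pass except the last decreases $\tilde\Phi$ by more than $\varepsilon^2/(2048M)$. By Lemma 1, there are at most $1+2048M\Delta/\varepsilon^2$ passes.

For the final center, $\Gamma(y)\le\varepsilon^2/(128M)$. Every subsequent iterate satisfies $\Gamma(x)\le\Gamma(y)$, so

$$2M\|x-y\|\le4\sqrt{2M\Gamma(y)}\le\varepsilon/2. \tag{7}$$

Thus $\|b\|\le2$ in line 3 as well, and each step there multiplies $\Gamma$ by at most $15/16$. The upper bound in (2) implies

$$\|\nabla\Psi_y(x)\|^2\le2(\mu+1/\omega)\,\Gamma(x).$$

Line 3 therefore ends after $O(\mathcal L)$ steps. By (7), the output has $\|\nabla\tilde\Phi(x)\|\le\varepsilon$. Lemma 1 gives $\|c(x)\|\le R$, whence $\nabla\tilde\Phi(x)=\nabla\Phi_\omega(x)$. ∎

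## IV. Worst-Case Instances

**Theorem 2 (Lower Bound).** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\omega\in(0,1]$, $\delta,\sigma\in[0,1]$ and $0<\varepsilon\le\varepsilon_0$. If $\omega/\sigma<\delta<\sqrt\omega$, assume also $\varepsilon\le\varepsilon_0\delta/\sqrt\omega$. Any method that finds an $\varepsilon$-stationary point of every instance satisfying (A1)–(A3) and $\Delta\le1$, in every dimension, needs in the worst case*

$$\Omega\big(r\omega^{-1}\varepsilon^{-2}\big)\ \text{Jacobian calls},\qquad\text{or}\qquad\Omega\big(r\omega^{-1}\varepsilon^{-2}\min\{\sigma^{-1},r^{-1/2}\}\big)\ \text{product calls}.$$

Below, $C$ denotes absolute constants. We choose an absolute $\theta>0$ that is small in terms of these constants, and then $\varepsilon_0$ small in terms of $\theta$. All instances start from $x_0=0$.

### A. Setting

*1) The Chain.* Let $\gamma(s):=\sin^2(\pi s/2)$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Let $\psi(s):=2+\arctan s$. Following [12], define

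$$\phi(\beta,\alpha):=\gamma(-\beta)\psi(-\alpha)-\gamma(\beta)\psi(\alpha),\qquad H:=\sum_{i=1}^T\phi(\beta_{i-1},\alpha_i),\quad\beta_0:=1 .$$

Both partial derivatives of $\phi$ lie in $[-C,0]$ and vanish when $\beta=0$. We have $|H|\le4T$ and $\|\nabla H\|\le C\sqrt T$, and $\nabla H$ is $C$-Lipschitz. Moreover,

$$\partial_\alpha\phi(\beta,\alpha)\le-1/5\quad\text{if }|\beta|\ge1\text{ and }|\alpha|\le2. \tag{8}$$

For $W\in[1,\infty]$, let $\zeta_W$ be the odd function whose derivative is continuous and piecewise linear, with

$$\zeta_W'=0\text{ on }[0,1],\qquad\zeta_W'=1\text{ on }[2,W+2],\qquad\zeta_W'=0\text{ beyond }W+3,$$

and linear interpolation in between. Then

$$\partial_\alpha\phi(\beta,\alpha)-\zeta_W'(\alpha)\le-1/5\quad\text{if }|\beta|\ge1\text{ and }|\alpha|\le W. \tag{9}$$

*2) Delay Lines.* For $N\ge1$, we connect $\alpha_i$ to $\beta_i$ through a block of variables $\xi^i=(\alpha_i,z_1,\dots,z_{N-1},\beta_i)$. With $z_0:=\alpha_i/\sqrt N$ and $z_N:=\beta_i/\sqrt N$, put

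$$(B\xi^i)_k:=(z_k-z_{k-1})/4,\qquad k=1,\dots,N .$$

Then $\|B\|\le1/2$. The vector $e:=(1,N^{-1/2},\dots,N^{-1/2},1)$ satisfies $Be=0$ and $\|e\|\le\sqrt3$. Furthermore,

$$\|\lambda\|\le6N\|B^{\mathsf T}\lambda\|,\qquad|\alpha_i-\beta_i|\le4N\|B\xi^i\|. \tag{10}$$

Indeed, the entries of $4B^{\mathsf T}\lambda$ include $-\lambda_1/\sqrt N$ and all differences $\lambda_k-\lambda_{k+1}$. Cauchy–Schwarz gives $|\lambda_k|\le4\sqrt{2N}\|B^{\mathsf T}\lambda\|$, which proves the first bound. The second follows by summing the rows of $B\xi^i$.

We also allow $N=0$. This means that $\alpha_i=\beta_i$ is a single variable, $e=1$, and there are no rows.

In each instance, the actual variables are $w\xi^i$ for a scale $w>0$. The vector $c$ consists of one scalar function $c_0$ and all the blocks $wB\xi^i$.

**Lemma 4 (Propagation).** *Let the vectors $g^i$ have entries in $[-C,0]$ at $\alpha_i,\beta_i$ and zeros elsewhere. Suppose the entry at $\alpha_i$ is at most $-1/5$ whenever $|\beta_{i-1}|\ge1$ and $|\alpha_i|\le2$. If $a\ge10\varepsilon$, $N^2\omega a/w\le\theta$, and*

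$$\|a\,g^i+(w/\omega)B^{\mathsf T}B\xi^i\|\le\varepsilon\quad\text{for all }i,$$

*then $|\beta_i|\ge1$ for all $i$.*

*Proof:* By (10), $|\alpha_i-\beta_i|\le24N^2\|B^{\mathsf T}B\xi^i\|\le CN^2\omega a/w\le1$. Suppose $i$ is the first index with $|\beta_i|<1$. Then $|\alpha_i|\le2$. The inner product of the displayed vector with $e$ is at most $-a/5\le-2\varepsilon$. This contradicts $\|e\|\le\sqrt3$. ∎

*3) The Resisting Oracle.* We assign a level to each variable and each constraint. Level 1 consists of $c_0$, the first variable $\alpha_1$, and an extra variable $t$ if present. The other items receive consecutive levels along the chain, with each row of $B$ placed between its two variables. Let $X_k$ and $Y_k$ be the coordinate subspaces of variables and constraints of level at most $k$.

Our instances will satisfy

$$x\in X_k\ \Longrightarrow\ \nabla f(x),\ \nabla c_0(x)\in X_{k+1}. \tag{11}$$

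Consequently, a product call at $x,v\in X_k$ and $\lambda\in Y_k$ returns vectors in $X_{k+1}$ and $Y_{k+1}$.

**Lemma 5 (Rotation).** *Assume (11), and let the last variable have level $L$. Suppose this variable is non-zero at every $\varepsilon$-stationary point. Then any method needs at least $L$ product calls on some instance*

$$x\mapsto\big(f(U^{\mathsf T}x),\,Vc(U^{\mathsf T}x)\big),$$

*where $U,V$ have orthonormal columns. If $m=1$, the same holds for Jacobian calls. Both statements also hold for $(\eta,\varepsilon)$-KKT points.*

*Proof:* Give $U$ and $V$ respectively $n+2L$ and $m+L$ rows. Number the calls from $0$, and treat the output as one more call. After call $k$ is announced, choose the columns of level $k+1$ orthogonal to all earlier columns and all vectors queried so far.

Later columns are also orthogonal to those vectors. Thus call $k$ satisfies $U^{\mathsf T}x,U^{\mathsf T}v\in X_k$ and $V^{\mathsf T}\lambda\in Y_k$. Its answer depends only on columns already chosen, so the construction is consistent. After fewer than $L$ calls, the output satisfies $U^{\mathsf T}x\in X_{L-1}$, and its last variable is zero.

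The transformation preserves (A1)–(A3), $\Delta$ and both optimality criteria. For Jacobian calls with $m=1$, take $V=1$ and use (11) directly. ∎

For Theorem 2, let $r_0:=\min\{\omega/\sigma,\sqrt\omega\}$ and $Q:=\min\{\sigma^{-1},r^{-1/2}\}$. We take $N:=\lfloor Q/20\rfloor$ for product calls and $N:=0$ for Jacobian calls. In the former case, each block contributes at least $\max\{N,1\}\ge Q/40$ levels. It remains to build instances with $\Omega(r\omega^{-1}\varepsilon^{-2})$ blocks.

### B. Proof of Theorem 2 for Small Inconsistency: $\delta\le r_0$

*1) Instance.* Put $\kappa:=2\max\{\sigma,\sqrt\omega\}=2\omega/r_0$, and first suppose $\kappa\le1/4$. Let

$$w:=40\varepsilon\kappa/\theta,\qquad T:=\lfloor\kappa/(16\theta w^2)\rfloor=\Theta(\kappa^{-1}\varepsilon^{-2}). \tag{12}$$

Let $F(0)=0$, and let $F'$ equal $1/2$ on $(-\infty,1]$, decrease linearly to zero at $3/2$, and vanish afterwards. Define

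$$f:=-F(t),\qquad c_0:=\kappa t+\theta w^2\big(H(\xi)-H(0)\big). \tag{13}$$

Property (11) holds because $\nabla\phi(0,\alpha)=0$.

*2) Assumptions.* In the actual variables, the second term of $c_0$ has gradient of norm at most $C\theta w\sqrt T\le C\sqrt{\theta\kappa}\le1/4$. This gradient is $C\theta$-Lipschitz. Hence (A1) holds. Since $c(0)=0$ and $f\ge-5/8$, we also have (A2) and $\Delta\le1$.

For (A3), consider $u:=J^{\mathsf T}\lambda$. Its $t$-entry is $\kappa\lambda_0$. When $N\ge1$, its $i$th block is $u^i=\lambda_0g^i+B^{\mathsf T}\lambda^i$, where $g^i$ has at most two non-zero entries, both of the same sign. Therefore

$$\|\lambda_0g^i\|\le|\lambda_0e^{\mathsf T}g^i|=|e^{\mathsf T}u^i|\le\sqrt3\|u^i\| .$$

By (10), $\|\lambda^i\|\le18N\|u^i\|$. Since $\kappa\ge\sigma$ and $18N\sigma\le1$, we obtain $\|J^{\mathsf T}\lambda\|\ge\sigma\|\lambda\|$ everywhere.

*3) Stationary Points.* At an $\varepsilon$-stationary point, $\lambda_0:=c_0/\omega$ satisfies $|\kappa\lambda_0-F'(t)|\le\varepsilon\le1/4$. Thus $\lambda_0\le1/\kappa$, and

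$$\kappa t\le\omega/\kappa+8\theta w^2T\le\kappa .$$

It follows that $F'(t)=1/2$ and $\kappa\lambda_0\in[1/4,3/4]$.

The chain enters $\nabla\Phi_\omega$ with the factor $a:=\lambda_0\theta w\ge10\varepsilon$. Also $N^2\omega a/w\le\theta N^2r\le\theta$. Lemma 4 gives $|\beta_T|\ge1$. Since $r\le2r_0$, we have $T=\Omega(r\omega^{-1}\varepsilon^{-2})$, and Lemma 5 applies.

If $\kappa>1/4$, then $r/\omega$ and $Q$ are bounded, so only $\Omega(\varepsilon^{-2})$ is claimed. Take $N=0$, $c\equiv0$ and $f:=\theta w^2H$, with $w:=10\varepsilon/\theta$ and $T:=\lfloor1/(8\theta w^2)\rfloor$. The assumptions hold, and Lemmas 4 and 5 apply with $a=10\varepsilon$. ∎

### C. Proof of Theorem 2 for Large Inconsistency: $\delta>r_0$

*1) Instance.* Here $\ell:=\delta/\omega>1$ and $r\le2\delta$. Put $\Delta_0:=\min\{1,\delta^2/\omega\}$ and

$$w:=\frac{40\varepsilon}{\theta\ell},\quad A:=\theta\ell w^2,\quad T:=\Big\lfloor\frac{\theta\Delta_0}{A}\Big\rfloor,\quad S:=\Big\lfloor\frac1{\Delta_0}\Big\rfloor,\quad W:=\sqrt{\ell T}.$$

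The hypothesis gives $\varepsilon\le\varepsilon_0\sqrt{\Delta_0}$. Consequently,

$$T\ge\ell,\qquad\sqrt T\le W\le T,\qquad w^2T\le\Delta_0/\ell\le\delta,\qquad ST=\Omega(r\omega^{-1}\varepsilon^{-2}).$$

We use $S$ stages. Stage $j$ consists of a chain of $T$ blocks, with variables $\alpha^j,\beta^j$, followed by one variable $y_j$. The corresponding actual variable is $wy_j$. Levels run through the stages in order. Define

$$H_j:=H(\alpha^j,\beta^j)+\phi(\beta^j_T,y_j)-\zeta_W(y_j),$$

$$p_j:=\gamma(y_j/W),\qquad\chi_j:=p_1\cdots p_{j-1}(1-p_j),\qquad E:=\sum_{j=1}^S\chi_jH_j .$$

The weights $\chi_j$ select the first unfinished stage. They are non-negative and sum to at most one. Since $|H_j|\le11T$, we have $|E|\le11T$.

Let $\nu(0)=0$ and $\nu'(s)=\max\{-1,\min\{s,0\}\}$, so that $\nu\ge0$. The instance is

$$G:=T\sum_{j=1}^S\big(\nu(y_j/W)-23p_j\big),\qquad f:=AG,\qquad c_0:=\sqrt{\delta^2/16+2\omega AE}.$$

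As $|2\omega AE|\le22\theta\delta^2$, we have $\delta/6\le c_0\le\delta/3$. In particular, the constraints are inconsistent.

Property (11) follows from $\nabla\phi(0,\alpha)=0$, from $\gamma'(0)=\nu'(0)=\zeta_W'(0)=0$, and from the fact that $y_{j-1}=0$ implies $\chi_j=0$.

*2) Assumptions.* We need derivative bounds for $E$ that do not depend on $S$. For $y\in[0,W]^S$, set $s_i:=\pi y_i/(2W)$ and

$$\Xi(s):=\bigotimes_{i=1}^S(\cos s_i,\sin s_i).$$

Then $\chi_j=\|P_j\Xi\|^2$ for mutually orthogonal coordinate projections $P_j$. The vectors $\Xi$, $\partial_i\Xi$ and $\partial_i\partial_k\Xi$ with $i<k$ are orthonormal, and $\partial_i^2\Xi=-\Xi$. Hence the first and second derivatives of $\Xi$ in a unit direction have norms at most $1$ and $\sqrt3$.

By Cauchy–Schwarz, the derivatives in any unit direction of $y$ satisfy

$$\sum_j|\partial\chi_j|\le C/W,\qquad\sum_j|\partial^2\chi_j|\le C/W^2 .$$

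Outside the cube some angles are frozen, and the same bounds hold. The function $E$ is $C^1$, and it is piecewise $C^2$ along every line. The product rule, $\|\nabla H_j\|\le C\sqrt T$ and $W\ge\sqrt T$ now show that $\|\nabla E\|\le C\sqrt T$ and that $\nabla E$ is $C$-Lipschitz.

In the actual variables, this gives

$$\|\nabla c_0\|\le C\theta w\sqrt T\le C\theta\sqrt\delta,\qquad\operatorname{Lip}(\nabla c_0)\le C\,\frac{\omega A/w^2+\theta^2\delta}{\delta}\le C\theta .$$

Similarly,

$$\|\nabla f\|\le C\theta\sqrt{\ell w^2TS}\le C\theta,\qquad\operatorname{Lip}(\nabla f)\le C\theta\ell T/W^2=C\theta .$$

Thus (A1) holds. Since $ATS\le\theta$ and

$$\Phi_\omega=\frac{\delta^2}{32\omega}+A(G+E)+\frac{\|c\|^2-c_0^2}{2\omega},$$

we have $f(0)-\inf f\le23\theta$ and $\Delta\le45\theta$. Also $\|c(0)\|\le\delta/3$, so (A2) holds.

If $N=0$, then (A3) is void. If $N\ge1$ and $\|c\|>\delta$, the linear rows have norm at least $0.9\|c\|$. By (10) and $1/N\ge20\max\{\sigma,\sqrt\delta\}$,

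$$\|J^{\mathsf T}c\|\ge\Big(\frac{0.15}{N}-C\theta\sqrt\delta\Big)\|c\|\ge\sigma\|c\| .$$

*3) Stationary Points.* Suppose an $\varepsilon$-stationary point has $y_S=0$. Because $A/w=40\varepsilon$,

$$\|\nabla_y(G+E)\|\le1/40. \tag{14}$$

With the $H_j$ held fixed, $E$ is affine in each $p_j\in[0,1]$ and bounded by $11T$. Thus $|\partial E/\partial p_j|\le22T$, and

$$\partial_{y_j}(G+E)\le\frac TW\,\nu'(y_j/W)-\frac TW\,\gamma'(y_j/W)+\chi_j\,\partial_{y_j}H_j. \tag{15}$$

Each of the three terms on the right is non-positive, and $T/W\ge1$. Since $(\gamma')^2=\pi^2\gamma(1-\gamma)$, inequalities (14) and (15) imply

$$y_j\ge-W\ \text{ for all }j,\qquad\sum_jp_j(1-p_j)\le1/4 .$$

Let $j$ be the first index with $p_j\le1/2$. It exists because $p_S=0$. Then $|y_j|\le W$. For $i<j$ we have $1-p_i\le2p_i(1-p_i)$, so $p_1\cdots p_{j-1}\ge1/2$ and $\chi_j\ge1/4$.

Apply Lemma 4 to stage $j$ with $a:=40\varepsilon\chi_j\ge10\varepsilon$. Its remaining hypothesis holds because $N^2\omega a/w\le\theta N^2\delta\le\theta$. We obtain $|\beta^j_T|\ge1$, and (9) gives $\partial_{y_j}H_j\le-1/5$.

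Now (15) yields $\partial_{y_j}(G+E)\le-1/20$, contradicting (14). Hence $y_S\ne0$ at every $\varepsilon$-stationary point. Lemma 5 completes the proof of Theorem 2. ∎

### D. Constrained Programs

Theorem 2 does not directly give a lower bound for (CP). A KKT point may violate a delay line within the tolerance $\eta$, and its multiplier need not equal $c/\omega$. The proof of part (a) below modifies the chain to exclude such points.

**Theorem 3 (Equality Constraints).** *Consider (CP) under (A1) and (A2) with $\delta=0$, in unrestricted dimension. Let $0<\eta,\varepsilon\le\varepsilon_0$.*

*(a) Without a constraint qualification, the optimal worst-case cost of an $(\eta,\varepsilon)$-KKT point is $\Theta(\eta^{-3/2}\varepsilon^{-2})$ product calls, or $\Theta(\eta^{-1}\varepsilon^{-2})$ Jacobian calls.*

*(b) Assume also (A3) with $0<\sigma\le1/8$, and let $\eta\le\varepsilon\sigma^2$. The optimal number of product calls is $\Omega(\sigma^{-2}\varepsilon^{-2})$ and*

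$$O\big(\sigma^{-2}\varepsilon^{-2}\log(1/\eta)+\sigma^{-1}\log^2(1/\eta)\big).$$

*Proof:* Since $c(x_0)=0$, we have $\Delta\le1$ for every $\omega$.

For the upper bound in (a), apply Theorem 1 with $\sigma=0$ and $\omega=\eta^2/2$. Lemma 1 gives $\|c(x)\|\le\eta$. For (b), take $\omega=\sigma\eta/16$, so that $16r=\eta$. In both cases use the multiplier $\lambda=c(x)/\omega$.

For the lower bound in (a), use (12) and (13) with $\kappa:=4\eta$, and replace $H$ by

$$H^\sharp:=H+\sum_{i=1}^T\big(\zeta_\infty(\beta_i)-\zeta_\infty(\alpha_i)\big).$$

Take $N:=\lfloor\eta^{-1/2}\rfloor$ for product calls and $N:=0$ for Jacobian calls. The derivative bounds for $H$ also hold for $H^\sharp$. Therefore (A1), (A2) and (11) remain valid.

At an $(\eta,\varepsilon)$-KKT point, (10) gives

$$|H^\sharp-H|\le\sum_i|\alpha_i-\beta_i|\le4N\sqrt T\,\eta/w .$$

Hence

$$\kappa t\le\eta+8\theta w^2T+4\theta w\sqrt T\,N\eta\le\eta+\kappa/2+2\sqrt\theta\,\eta\le\kappa .$$

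So $F'(t)=1/2$, and the multiplier of $c_0$ satisfies $\kappa\lambda_0\ge1/4$. Thus $a:=\lambda_0\theta w\ge10\varepsilon$.

Suppose $i$ is the first index with $|\beta_i|<1$. Then $\zeta_\infty'(\beta_i)=0$. By (9), the derivative of $H^\sharp$ along $e$ in block $i$ is at most $-1/5$, whatever the value of $\alpha_i$. The other multipliers do not contribute in this direction, because $Be=0$. The KKT residual therefore has norm at least $a/(5\sqrt3)>\varepsilon$, a contradiction.

Hence $|\beta_T|\ge1$. Lemma 5 gives the lower bound $T\max\{N,1\}$, which proves (a).

For (b), use (12) and (13) with the unmodified $H$, $\kappa:=2\sigma$ and $N:=\lfloor1/(20\sigma)\rfloor$. Section IV-B verifies (A1)–(A3). At a KKT point,

$$\kappa t\le\eta+\kappa/2\le\kappa,\qquad|\alpha_i-\beta_i|\le4N\eta/w\le1 .$$

The preceding argument applies with (8) in place of (9). It gives the lower bound $T\max\{N,1\}=\Omega(\sigma^{-2}\varepsilon^{-2})$. ∎

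## V. Conclusions

Under (A1)–(A3) and for small tolerances, the worst-case first-order cost of (QPP) has two sources. The multiplier size $r/\omega$ determines the number of linearizations. The factor $\min\{\sigma^{-1},r^{-1/2}\}$ determines the cost of each one, up to a logarithm.

For regular constraints with $\delta=O(\omega)$, the bad scaling can be removed apart from logarithms. Larger inconsistency forces a factor $\delta/\omega$ on every deterministic first-order method, including MALM with any such inner solver.

These are worst-case statements in large dimension. They do not predict iteration counts on particular instances such as those in [1], and the lower bounds do not cover randomized methods or methods that evaluate Hessians. It remains open whether the factor $\mathcal L$ is necessary when $\sigma>\sqrt r$, and whether the bound involving $1/\sigma$ extends to inequality constraints.
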